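\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{model}[theorem]{Model}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sign}{sign}

\title{Particle Flow Importance Sampling along Brownian Bridges: an Exact Entropy Formula and a Curvature Bound on the Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
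A particle flow moves prior samples towards a posterior distribution, and importance weights can remove the error left by an approximate flow. Whether this prevents weight degeneracy has been judged mainly by simulation. We introduce a flow in which a Brownian bridge steers the predicted observation of each particle to the data. For smooth models, and on average over data drawn from the model, we compute the relative entropy of its weights exactly. It is half the mean square of an explicit residual under the \emph{prior}, less the relative entropy of the data distribution from a Gaussian. The residual need not be small, and no mixing or convexity is assumed. For nonlinear Gaussian models whose linearised innovation covariance is everywhere at least $1/c$ times its mean, it follows that $\exp\{O(1+c^2K^2)\}$ particles give any fixed mean accuracy, where $K^2$ is the mean square Hilbert--Schmidt norm of the Hessian of the standardised observation function. There is no other dependence on the state dimension, the number of observations, or the noise level, which may be zero. When the second and third derivatives are bounded, an Euler scheme keeps this exponent with polynomial overhead. If exponentially hard local one-way functions exist, then for some fixed $c$ no algorithm can improve the order $K^2$ of the exponent. We also give a finite-horizon error bound for the resulting particle filter.
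\end{abstract}

\section{Introduction}

An importance sampler fails when a few particles carry nearly all the weight. When the prior is the proposal, this happens once the observations are numerous or precise, even in a linear model \citep{Agapiou}. Particle flows \citep{Daum,Reich} aim to avoid the problem by moving the particles to the posterior over an interval of pseudo-time. Outside the linear Gaussian case, the flows used in practice are approximate.

\citet{Bunch} proposed using such a flow as an importance density. They linearise the observation function at each particle and compute a weight from the Jacobian of the motion. Related weighted flows are due to \citet{Vaik}, \citet{Li} and \citet{Heng}. In the simulations of Bunch and Godsill, the benefit is largest when precise observations confine the posterior near a curved surface, and their analysis attributes part of the remaining error to the second derivatives of the observation function. This suggests a question. Can a flow deal with the linear part of an inference problem for free, so that the number of particles is governed by the nonlinearity alone?

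Existing guarantees do not answer it. \citet{Gonzalez} give data-averaged bounds for the prior proposal which can be uniform in the state dimension, with the observation dimension and the noise fixed. \citet{Vence} samples from a Gaussian tilted by an $L$-Lipschitz log-likelihood with the optimal number of evaluations, of order $Le^{L^2/8}$, but $L$ includes the linear part and grows as the noise falls. Robustness to small noise is known for Laplace proposals when there is a single nondegenerate mode \citep{Schillings}, and for filters with linear observations \citep{Zhumekenov}. Optimisation-based proposals can be made independent of the discretisation of the state under a global invertibility condition \citep{Bardsley}. Entropy bounds for annealed Langevin samplers \citep{Guo} involve the Wasserstein action of the annealing path, a global quantity which is usually unknown.

The obstacle is that the log-weight of a flow accumulates an error along the path of the particle. Unless this error is small, the distribution of the path is unknown, and so is the size of the error along it.

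In this paper we construct a flow for which the circularity disappears. Each particle follows an ordinary differential equation driven by a Brownian bridge which ends at the observation. The weight is chosen so that the error of the flow becomes a drift of the driving signal. Under the weighted law, averaged over the data, the particle then has \emph{exactly the prior distribution at every pseudo-time}. This gives an exact formula for the mean relative entropy of the weights (theorem~\ref{th:main}). It holds for any smooth model and any smooth gain of linear growth with square-integrable residual.

For the nonlinear Gaussian models of \citet{Bunch}, we take the gain to be the Kalman gain at the particle. Under a one-sided bound on the innovation covariance, the mean entropy is then at most a constant times the mean square curvature $K^2$, whatever the dimensions and the noise (theorem~\ref{th:curv}). With bounded derivatives, the resulting cost survives numerical integration (theorem~\ref{th:num}). Under a cryptographic conjecture of \citet{Goldreich}, every algorithm needs time exponential in $K^2$ on this class (theorem~\ref{th:lower}). All the error bounds are averages over data generated by the model. They concern the new flow, and we make no claim about the weights of the original Gaussian flow.

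Several ingredients are borrowed. Treating the noise as part of the state follows \citet{Au}. Driving a function of the state along a prescribed path is standard in free energy computation, where the main term of our residual is called the local mean force \citep{Lelievre}. \citet{Legoll} use that force in entropy estimates which require logarithmic Sobolev inequalities for the conditional distributions. Girsanov weights on Gaussian bridges appear in \citet{Delyon}. Our formula is modelled on the proof of Gross's inequality by means of the F\"ollmer drift \citep{Lehec,Eldan}. That drift is a conditional expectation, whereas ours is an explicit function of one particle. The device of fixing the Brownian path and taking a Jacobian, which we use in the proof, is the one used by Bunch and Godsill.

Section~\ref{sec:flow} defines the flow and gives the entropy formula. Section~\ref{sec:gauss} treats nonlinear Gaussian models. Section~\ref{sec:filter} covers filtering, and section~\ref{sec:ex} works through two examples. The longer proofs are in the appendices.

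\section{Importance Sampling and Bridge Flows}\label{sec:flow}

We write $|\cdot|$ for the Euclidean (Hilbert--Schmidt) norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\phi$ for the standard Gaussian density on $\R^m$. Any observation noise is included in the latent variable, so that the observation is a function of it.

\begin{model}\label{mod:gen}
The variable $z\in\R^n$ has a positive $C^2$ density $p$. We observe $y=F(z)$, where $F:\R^n\to\R^m$ is $C^2$. We are given a \emph{gain}, that is, a $C^2$ map $U:\R^n\to\R^{n\times m}$ such that $\nabla F(z)\,U(z)=I$ and $|U(z)|/(1+|z|)$ is bounded.
\end{model}

Let $\varrho$ denote the density of $y$, and $\pi_y$ the posterior distribution of $z$ given $y$.

\subsection{Importance Sampling}

Given $N$ independent weighted particles, let $\hat\pi_y(f)=\sum_iw^if(z^i)/\sum_iw^i$. We measure the error by
\begin{equation}\label{eq:err}
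\Err=\int\varrho(y)\,\sup_{|f|\le1}\E\,|\hat\pi_y(f)-\pi_y(f)|\,dy .
\end{equation}
We write $\Err_{\rm Lip}$ when $f$ is also required to be $1$-Lipschitz. Selecting one particle according to the weights gives an approximate posterior draw $\hat z$, for which $|\E f(\hat z)-\pi_y(f)|\le\E|\hat\pi_y(f)-\pi_y(f)|$.

If $\bar w$ is the weight scaled to have mean one, then $\E[\bar w\log\bar w]$ is the relative entropy of the target from the proposal. \citet{Chatterjee} show that it is the logarithm of the necessary and sufficient sample size, up to the fluctuations of $\log\bar w$ under the target. This is the quantity we compute.

\subsection{Bridge Flow Sampling}

Define the \emph{residual} of the gain, and its mean square under the prior, by
\begin{equation}\label{eq:res}
r=F+U^T\nabla\log p+\dv U,\qquad\qquad D=\int|r(z)|^2p(z)\,dz ,
\end{equation}
where the divergence is taken column by column. To interpret $r$, suppose that $z=(x,y)$, $F(z)=y$, and $U$ has blocks $V(x,y)$ and $I$. When the terms are differentiable,
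\[
r=\big\{y+\nabla\log\varrho(y)\big\}+\frac{\nabla_y\pi_y(x)+\dv_x(\pi_yV)}{\pi_y(x)} .
\]
The second term vanishes when the motion $dx=V\,dy$ carries one posterior exactly to the next. The first vanishes when $y$ is standard Gaussian. Neither is usually computable, but their sum is, by \eqref{eq:res}.

Given $y$, draw $z_0\sim p$ and an independent Brownian bridge $B$ in $\R^m$ with $B_0=0$ and $B_1=y$. Call this law $\QQ_y$. The \emph{bridge flow} and its weight are
\begin{align}
\frac{dz_\lambda}{d\lambda}&=U(z_\lambda)\,\frac{B_\lambda-\lambda F(z_\lambda)}{\lambda(1-\lambda)},\qquad 0<\lambda<1,\label{eq:flow}\\
w&=\exp\Big\{\int_0^1r(z_\lambda)\cdot dB_\lambda-\half\int_0^1|r(z_\lambda)|^2d\lambda\Big\}.\label{eq:weight}
\end{align}
The particle thus makes Newton steps towards a noisy copy $B_\lambda/\lambda$ of the observation, and the noise fades as $\lambda\to1$.

\begin{proposition}\label{pr:ode}
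Let $B$ be a $\frac13$-H\"older path with $B_0=0$. For each $z_0$, equation \eqref{eq:flow} has a unique solution which is continuous on $[0,1]$. The solution is absolutely continuous, $F(z_1)=B_1$, and for $\lambda<1$,
\begin{equation}\label{eq:Y}
F(z_\lambda)=Y_\lambda:=(1-\lambda)\Big\{F(z_0)+\int_0^\lambda\frac{B_s}{s(1-s)^2}\,ds\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\nabla F\,U=I$, the image under $F$ of any solution satisfies $\dot Y=(B-\lambda Y)/(\lambda(1-\lambda))$, which gives \eqref{eq:Y}. Insert $B_s=sB_1+O((s(1-s))^{1/3})$ in \eqref{eq:Y}. This gives $Y_\lambda-B_1=O((1-\lambda)^{1/3})$, and so $\dot Y_\lambda=O((\lambda(1-\lambda))^{-2/3})$ is integrable. As $U$ is locally Lipschitz with linear growth, $\dot z=U(z)\dot Y$ has a unique solution on $[0,1]$. It satisfies $F(z)=Y$, and hence \eqref{eq:flow}.
\end{proof}

In particular $r(z_\lambda)$ has bounded variation, so the first integral in \eqref{eq:weight} is a Riemann--Stieltjes integral, defined path by path.

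\subsection{The Entropy of the Weights}

\begin{theorem}\label{th:main}
In model~\ref{mod:gen}, suppose that $D<\infty$. Put $\bar w=w\,\phi(y)/\varrho(y)$.
\begin{enumerate}
\item[(i)] For almost every $y$, $\varrho(y)>0$ and the particle is properly weighted: for all bounded measurable $f$,
\[
\phi(y)\,\E_{\QQ_y}[w\,f(z_1)]=\varrho(y)\,\pi_y(f).
\]
\item[(ii)] The mean relative entropy of the weights is
\begin{equation}\label{eq:main}
\int\varrho(y)\,\E_{\QQ_y}[\bar w\log\bar w]\,dy=\half D-\KL(\varrho\,\|\,\phi).
\end{equation}
\item[(iii)] Let $\PP$ be the law under which $y\sim\varrho$ and, given $y$, $(z_0,B)\sim\bar w\,\QQ_y$. Under $\PP$, $z_\lambda\sim p$ for every $\lambda\in[0,1]$, and $W_\lambda=B_\lambda-\int_0^\lambda r(z_s)\,ds$ is a Brownian motion. For $0<\lambda<1$, the vector $\sqrt{\lambda(1-\lambda)}\,\dot Y_\lambda$ is standard Gaussian and independent of $z_\lambda$.
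\end{enumerate}
The proof is in appendix~\ref{app:main}.
\end{theorem}

When $F$ is the identity, $r=\nabla\log(p/\phi)$, and the nonnegativity of \eqref{eq:main} is the logarithmic Sobolev inequality of \citet{Gross}. In general, $D$ can be estimated by simulating from the prior before any data arrive. Since $r$ is affine in $U$, minimising \eqref{eq:main} over an affine family of gains is a least squares problem.

The constant $\half$ cannot be improved by any other way of steering or weighting. Let $z=(x,y)$ be a pair of standard Gaussians with correlation $\theta$, and take $F=y$ and $U=(0,1)^T$. Then $D=\theta^2/(1-\theta^2)$. A prior sample which moves only along $U$ keeps its value of $x$. The mean entropy of any proper weights is therefore at least the mutual information $-\half\log(1-\theta^2)$, which is asymptotic to $\half D$ as $\theta\to0$.

\begin{corollary}\label{co:N}
In model~\ref{mod:gen}, let $q\ge2$ and $0<\delta<1$, and suppose that $a\ge(\E_p|r|^q/\delta)^{2/q}$ is finite. If $N\ge\delta^{-4}e^a$, then $\Err\le14\delta$. In particular, $N\ge\delta^{-4}e^{D/\delta}$ suffices.
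\end{corollary}

\begin{proof}
Work under $\PP$, and put $A=\int_0^1|r(z_\lambda)|^2d\lambda$. Part (iii) and Jensen's inequality give $\E A^{q/2}\le\E_p|r|^q$, so $\PP(A>a)\le\delta$. The variable $we^{-A}=\exp\{\int r\cdot dW-\half A\}$ has mean at most one, and so does $\phi(y)/\varrho(y)$. Markov's inequality therefore gives
\begin{equation}\label{eq:tail}
\PP(\bar w>\kappa)\le3\delta,\qquad\qquad\kappa=\delta^{-2}e^a .
\end{equation}
Now fix $y$, split each weight according to whether $\bar w\le\kappa$, and use the variance for the bounded part, as in \citet{Chatterjee}. For $|f|\le1$ this gives
\begin{equation}\label{eq:trunc}
\E\Big|\frac1N\sum_i\bar w^if(z_1^i)-\pi_y(f)\Big|\le2\,\E_{\QQ_y}[\bar w;\ \bar w>\kappa]+\sqrt{\kappa/N}.
\end{equation}
The right side has average at most $7\delta$. Normalising the weights adds at most the left side of \eqref{eq:trunc} with $f=1$.
\end{proof}

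\section{Sampling Nonlinear Gaussian Models}\label{sec:gauss}

\subsection{The Kalman Gain and the Curvature Bound}

We assume that an affine change of variable has made the prior standard.

\begin{model}\label{mod:gauss}
We observe $\tilde y=\psi(x)+R^{1/2}e$, where $x\sim\Nor(0,I_d)$ and $e\sim\Nor(0,I_m)$ are independent and $R$ is positive semidefinite. The function $\psi$ is $C^3$, and its first and second derivatives are square integrable under the prior. Put
\[
H=\nabla\psi,\qquad S(x)=H(x)H(x)^T+R,\qquad\mu=\E\,\psi(x),\qquad\Sigma=\E\,S(x).
\]
The matrix $\Sigma$ is positive definite, and for some $c\ge1$,
\begin{equation}\label{eq:c}
S(x)\succeq\Sigma/c\qquad\text{for all }x .
\end{equation}
\end{model}

Here $S(x)$ is the innovation covariance of the model linearised at $x$. Condition \eqref{eq:c} puts no restriction on the conditioning of $\Sigma$, and it does not tie the observed directions to any fixed subspace. Define the \emph{curvature} by
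\begin{equation}\label{eq:K}
K_q=\big(\E\,|\Sigma^{-1/2}\nabla^2\psi(x)|^q\big)^{1/q},\qquad
K^2=K_2^2=\E\sum_{i,j}(\partial_{ij}\psi)^T\Sigma^{-1}(\partial_{ij}\psi).
\end{equation}
If the assumptions hold with $R=0$, then they hold for every $R$ with the same $c$, and $K_q$ is largest at $R=0$. Bounds in terms of $c$ and $K_q$ are then uniform in the noise.

To obtain an instance of model~\ref{mod:gen}, let $z=(x,e)$ and $n=d+m$, and set
\begin{equation}\label{eq:lift}
F(z)=\Sigma^{-1/2}\big(\psi(x)+R^{1/2}e-\mu\big),\qquad J=\nabla F,\qquad G=JJ^T,\qquad U=J^TG^{-1}.
\end{equation}
Then $y=\Sigma^{-1/2}(\tilde y-\mu)$, $\E G=I$ and $\|U\|^2=\|G^{-1}\|\le c$. The state moves according to $dx=H^TS^{-1}\,d(\Sigma^{1/2}Y)$, so the gain is the Kalman gain at the current position of the particle.

\begin{theorem}\label{th:curv}
In model~\ref{mod:gauss}, with the gain \eqref{eq:lift},
\begin{equation}\label{eq:curv}
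D\le\E\tr\big(G+G^{-1}-2I\big)+\E\big[\|G^{-1}\|^2|\nabla^2F|^2\big]\le9c^2K^2 .
\end{equation}
Hence the mean entropy of the weights is at most $\frac92c^2K^2$, and for $0<\delta<1$ we have $\Err\le14\delta$ whenever
\begin{equation}\label{eq:N}
N\ge\delta^{-4}\exp\{9c^2K^2/\delta\}.
\end{equation}
For each $q\ge2$ we also have $(\E|r|^q)^{1/q}\le C_q\,cK_q$, with $C_q$ depending only on $q$. The exponent in \eqref{eq:N} may therefore be replaced by $C_q^2c^2K_q^2\delta^{-2/q}$. The proof is in appendix~\ref{app:curv}.
\end{theorem}

For a linear model $K=0$, and the weights are constant. Knowledge of $\mu$ and $\Sigma$ is not essential for \eqref{eq:curv}. One may draw a single $x'$ from the prior and use $\half(\psi(x')+\psi(-x'))$ and $S(x')$ in their place. Appendix~\ref{app:curv} shows that the resulting value of $D$ has mean at most $18c^2K^2$.

\subsection{Numerical Integration}

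Given $z_0$ and $y$, the pair $(B,Y)$ is a Gaussian Markov process with $m$ independent two-dimensional components, so it can be drawn exactly on a grid. With $L$ steps and $\lambda_j=j/L$, one particle is generated as follows.
\begin{enumerate}
\item Draw $\hat z_0=z_0\sim\Nor(0,I_n)$.
\item Draw the bridge $B$ and the path \eqref{eq:Y} on the grid, with $Y_1=y$.
\item For $0\le j<L$, set $\hat z_{j+1}=\hat z_j+U(\hat z_j)(Y_{\lambda_{j+1}}-Y_{\lambda_j})$.
\item Return $\hat z_L$ with the weight $\hat w$ given by
\[
\log\hat w=\sum_{j<L}\Big\{r(\hat z_j)\cdot(B_{\lambda_{j+1}}-B_{\lambda_j})-\frac{|r(\hat z_j)|^2}{2L}\Big\}.
\]
\end{enumerate}
Each step uses $\psi$ and its first two derivatives at one point. No Jacobian determinant is computed, and the steps need not be invertible.

\begin{theorem}\label{th:num}
In model~\ref{mod:gauss}, suppose that $\mu$ and $\Sigma$ are given, and that $|\Sigma^{-1/2}\nabla^2\psi|$ and $|\Sigma^{-1/2}\nabla^3\psi|$ are bounded by some $M_0\ge1$. There is an absolute constant $C$ such that, if $0<\delta<1$, $N$ satisfies \eqref{eq:N}, and
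\[
L\ge(cM_0n/\delta)^C\exp\{2\pi cK/\delta\},
\]
then the discretised sampler has $\Err_{\rm Lip}\le60\delta$. The proof is in appendix~\ref{app:num}.
\end{theorem}

At fixed accuracy, the total number of evaluations and exact arithmetic operations is thus $\exp\{O(c^2K^2)\}$ times a polynomial in $c$, $M_0$, $d$ and $m$. It is polynomial in the dimensions when $c$ is bounded, $K^2=O(\log n)$ and $M_0$ is polynomial in $n$.

\subsection{A Lower Bound for All Algorithms}

Could MCMC, annealing or a different flow do much better? A superpolynomial lower bound on running time requires a complexity assumption at present. We use an exponential form of the conjecture of \citet{Goldreich}. One-way functions were used to show that posterior sampling is hard, for diffusion model priors, by \citet{Gupta}.

\begin{assumption}\label{as:owf}
There are constants $k$ and $\alpha>0$, and maps $g_d:\{\pm1\}^d\to\{\pm1\}^d$, with the following properties. Each output depends on at most $k$ inputs, and each input affects at most $k$ outputs. For large $d$ and uniform $s$, no randomised circuit of size at most $2^{\alpha d}$ finds a preimage of $g_d(s)$ with probability $2^{-\alpha d}$ or more.
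\end{assumption}

\begin{theorem}\label{th:lower}
Under assumption~\ref{as:owf}, there are positive constants $c,C,\eta,\beta$ such that the following holds for all large $d$. There is an instance of model~\ref{mod:gauss} with $m=d$, $R=\eta I$, constant $c$ in \eqref{eq:c}, and $K^2\le M_0^2\le Cd$, whose function $\psi$ and derivatives can be computed in polynomial time from a description of $g_d$. On this instance, every randomised algorithm whose output $\hat x$ satisfies
\begin{equation}\label{eq:task}
\int\varrho(y)\sup_{|f|\le1,\ {\rm Lip}(f)\le1}\big|\E[f(\hat x)\mid y]-\pi_y(f)\big|\,dy\le\half
\end{equation}
has worst-case running time at least $e^{\beta d}\ge e^{(\beta/C)K^2}$ bit operations. Here $f$ ranges over functions of $x$. The proof is in appendix~\ref{app:lower}.
\end{theorem}

The sampler of theorem~\ref{th:num} achieves \eqref{eq:task} with $\delta=1/120$. Under assumption~\ref{as:owf}, its exponent therefore has the best possible order in $K$.

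\section{Application to Particle Filtering}\label{sec:filter}

Consider a state space model with a fixed initial state $x_0$,
\[
x_t\sim\Nor\big(a_t(x_{t-1}),P_t\big),\qquad\qquad\tilde y_t\sim\Nor\big(\psi_t(x_t),R_t\big),\qquad1\le t\le T,
\]
with $P_t$ and $R_t$ positive definite. The optimal importance density is $p(x_t|x_{t-1},\tilde y_t)$ \citep{Doucet}. Given $x_{t-1}$, it is the posterior of a nonlinear Gaussian model. Suppose that each of these models, once standardised, satisfies model~\ref{mod:gauss} with the same $c$. Write $K_q(t,x_{t-1})$ for its curvature, and put
\[
\bar K_q=\max_{t\le T}\big(\E\,K_q(t,x_{t-1})^q\big)^{1/q}.
\]

At each time, the \emph{bridge flow filter} selects $N$ ancestors by multinomial resampling. From each ancestor it runs \eqref{eq:flow} and assigns the weight $\Nor(\tilde y_t|\mu,\Sigma)\,w$, where $\mu$ and $\Sigma$ belong to that ancestor. By theorem~\ref{th:main}(i), this weight equals $p(\tilde y_t|x_{t-1})\,\bar w$. The product $\hat Z_T$ of the average weights estimates $Z_T=p(\tilde y_{1:T})$.

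Even a filter which samples the optimal density exactly has uneven weights \citep{Snyder}. That difficulty is measured by
\[
\Gamma_t=\frac{p(\tilde y_t|x_{t-1})\,p(\tilde y_{t+1:T}|x_t)}{p(\tilde y_{t:T}|\tilde y_{1:t-1})},
\]
which is the density of the smoothing distribution of $x_{0:t}$ with respect to the proposal of that ideal filter.

\begin{theorem}\label{th:filter}
In this setting let $q\ge2$, $0<\delta<1$ and $\epsilon=\delta/T$. Choose $b$ such that $\Pr(\Gamma_t>e^b)\le\epsilon$ under the model for every $t\le T$. If
\[
N\ge\epsilon^{-4}\exp\big\{b+C_q^2c^2\bar K_q^2\,\epsilon^{-2/q}\big\},
\]
then $\E|\hat Z_T/Z_T-1|\le9\delta$. Moreover, the posterior mean of any function $f(x_{0:T})$ with $|f|\le1$ is estimated with mean absolute error at most $18\delta$. Expectations are over both the data and the algorithm. The proof is in appendix~\ref{app:filter}.
\end{theorem}

For the ideal filter, the same proof gives this bound with the curvature term deleted. That term is therefore the only price, in this bound, of being unable to sample the optimal density.

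\section{Examples}\label{sec:ex}

\subsection{Heights above a Terrain}

The following model is a many-sensor version of the altitude measurement studied by \citet{Bunch}. Split the state into altitudes $h\in\R^m$ and horizontal coordinates $s\in\R^{d-m}$, and let $\psi(h,s)=h-\mathcal T(s)$. Suppose that $\mathcal T$ is $C^3$, with $\|\nabla\mathcal T\|\le\ell$ and $\E|\nabla^2\mathcal T|^2<\infty$. Then $I+R\preceq S\preceq(1+\ell^2)I+R$, so \eqref{eq:c} holds with $c=1+\ell^2$. For every $d$, $m$ and $R$, the mean entropy of the weights is at most
\[
\tfrac92(1+\ell^2)^2\,\E|\nabla^2\mathcal T|^2 .
\]
For the prior proposal with $R=\sigma^2I$, the mean entropy is the mutual information between $x$ and $\tilde y$. Conditioning on $s$ shows that this is at least $\frac m2\log(1+\sigma^{-2})$.

\subsection{A Range Measurement}

Let $\psi(x)=|x|^2$, $R=\sigma^2>0$ and $d\ge5$. As $\sigma\to0$, the posterior concentrates on a sphere. The constant $c$ diverges, because $\psi$ has a critical point, but the first inequality in \eqref{eq:curv} remains useful. Here $|\nabla^2F|^2=4d/(4d+\sigma^2)\le1$, and $G$ is a convex combination of $1$ and $|x|^2/d$. Convexity and the inverse moments of the chi-squared distribution give
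\[
D\le\frac2{d-2}+\frac{d^2}{(d-2)(d-4)}\le9 .
\]
By corollary~\ref{co:N}, one sample size gives a prescribed mean accuracy for every $d\ge5$ and every $\sigma>0$.

\section{Discussion and Conclusions}

Steering by a Brownian bridge makes the weights of an approximate flow exactly analysable. Their mean entropy is at most half a prior expectation, however complicated the posterior may be. For nonlinear Gaussian models satisfying \eqref{eq:c}, the sample size bound is governed by $c$ and the curvature. Under assumption~\ref{as:owf}, exponential growth in the squared curvature is a property of the inference problem itself.

The curvature $K^2$ is a sum over the observations, so it grows with $m$ when each observation contributes a fixed amount of nonlinearity. Theorem~\ref{th:lower} indicates that further structure is needed to avoid this. Our bounds do not cover outlying or misspecified data, and they control the entropy and the tails of the weights rather than their variance. The filtering bound concerns the exactly integrated flow over a finite horizon. We have not tested the method numerically, and the step count in theorem~\ref{th:num} is probably conservative.

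Theorem~\ref{th:main} does not require a Gaussian prior or Gaussian noise. Fitting the gain by least squares on prior simulations is a natural next step for other models, since the population value of that loss bounds the entropy of the weights.

\appendix

\section{Entropy Formula: Proof of Theorem~\ref{th:main}}\label{app:main}

Let $\QQ$ be the law under which $z_0\sim p$ and $B$ is an independent standard Brownian motion. Its conditional law given $B_1=y$ is $\QQ_y$. Let $w_t$ be \eqref{eq:weight} with the integrals taken over $[0,t]$. The process $r(z_\lambda)$ is adapted and continuous, with bounded variation, so its Stieltjes and It\^o integrals agree. Thus $w_t$ is a local martingale under $\QQ$. For $0<\lambda<1$ and $b\in\R^m$, put
\[
\tau=\lambda(1-\lambda),\qquad u=\frac{b-\lambda F(z)}{\tau},\qquad\zeta=U(z)\,u,\qquad\nu_\lambda(z,b)=p(z)\,\Nor\big(b\,|\,\lambda F(z),\tau I\big).
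\]
We show that $\nu_t$ is the weighted density of $(z_t,B_t)$.

\paragraph{Step 1: the forward equation.} Differentiation, together with $\nabla F\,U=I$ and \eqref{eq:res}, gives
\begin{align*}
\partial_\lambda\nu/\nu&=u\cdot F+(\half-\lambda)\big(|u|^2-m/\tau\big),&\nabla_b\nu/\nu&=-u,\\
\dv_z(\zeta\nu)/\nu&=u\cdot(r-F)+\lambda\big(|u|^2-m/\tau\big),&\Delta_b\nu/\nu&=|u|^2-m/\tau .
\end{align*}
Therefore
\begin{equation}\label{eq:fp}
\partial_\lambda\nu+\dv_z(\zeta\nu)+r\cdot\nabla_b\nu-\half\Delta_b\nu=0 .
\end{equation}
This equation is degenerate, and singular at both ends of the interval. We therefore identify the weighted law directly, without appealing to a uniqueness theorem.

\paragraph{Step 2: domination on an interior interval.} Fix $0<s<t<1$ and the increments of $B$ on $[s,t]$. Starting from $(z_s,b_s)$, let $b_\lambda=b_s+B_\lambda-B_s$ and solve $\dot z=\zeta(\lambda,z,b_\lambda)$. As in proposition~\ref{pr:ode}, $F(z_\lambda)$ solves a linear equation, and solutions exist on all of $[s,t]$ in both directions of time. Hence $(z_s,b_s)\mapsto(z_t,b_t)$ is a $C^1$ diffeomorphism of $\R^{n+m}$, with Jacobian determinant $\exp\int_s^t\dv_z\zeta\,d\lambda$. Let $w_{s,t}$ be the weight accumulated over $[s,t]$. Changing variables and then averaging over the increments gives, for $f\ge0$,
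\begin{equation}\label{eq:cov}
\int\nu_s\,\E\big[w_{s,t}f(z_t,b_t)\big]\,dz_s\,db_s=\int f\;\E\Big[\nu_s(z_s,b_s)\,w_{s,t}\,e^{-\int_s^t\dv_z\zeta\,d\lambda}\Big]\,dz_t\,db_t .
\end{equation}

On the right, the endpoint $(z_t,b_t)$ is held fixed. The reversed path $b^*_v=b_{t-v}$, $0\le v\le t-s$, is then a Brownian motion. The path $z^*_v=z_{t-v}$ is adapted to it and has derivative $-\zeta$. Reversal changes the sign of a Stieltjes integral. The expression inside the expectation on the right is therefore $X_{t-s}$, where
\[
X_v=\nu_{t-v}(z^*_v,b^*_v)\exp\Big\{-\int_0^vr(z^*)\cdot db^*-\int_0^v\big(\half|r|^2+\dv_z\zeta\big)\,dv'\Big\}.
\]
By It\^o's formula, the drift of $X$ is the exponential factor multiplied by
\[
-\partial_\lambda\nu-\zeta\cdot\nabla_z\nu+\half\Delta_b\nu-\nu\dv_z\zeta-r\cdot\nabla_b\nu ,
\]
which is zero by \eqref{eq:fp}. Thus $X$ is a nonnegative local martingale, and $\E X_{t-s}\le X_0=\nu_t(z_t,b_t)$. The left side of \eqref{eq:cov} is therefore at most $\int f\nu_t$.

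\paragraph{Step 3: the initial time.} Under $\QQ$, put $\gamma_s=sF(z_0)+(\sqrt{1-s}-1)B_s$. The pair $(z_0,B_s+\gamma_s)$ has density $\nu_s$ and is independent of the later increments of $B$. Let $z^s$ equal $z_0$ on $[0,s]$ and follow the flow driven by $B+\gamma_s$ on $[s,t]$. Then $Y^s=F(z^s)$ satisfies
\[
\frac{Y^s_\lambda}{1-\lambda}=\frac{F(z_0)}{1-s}+\int_s^\lambda\frac{B_v+\gamma_s}{v(1-v)^2}\,dv,\qquad s\le\lambda\le t .
\]
Almost surely $\gamma_s=O(s)$ as $s\to0$, so $|\gamma_s|\log(1/s)\to0$. Comparison with \eqref{eq:Y} shows that $Y^s\to Y$ uniformly and $\dot Y^s\to\dot Y$ in $L^1[0,t]$. By Gronwall's inequality, $z^s\to z$ uniformly and $\dot z^s\to\dot z$ in $L^1[0,t]$. Integration by parts then shows that the weight of $z^s$ over $[s,t]$ tends to $w_t$. Step 2 and Fatou's lemma give
\begin{equation}\label{eq:dom}
\E_\QQ\big[w_tf(z_t,B_t)\big]\le\int f\nu_t
\end{equation}
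for continuous $f\ge0$, and hence for all measurable $f\ge0$.

\paragraph{Step 4: no mass is lost.} Let $T_k$ be the first time at which $\int_0^t|r(z_\lambda)|^2d\lambda=k$, or $1$ if there is no such time. By Novikov's criterion, $\PP_k=w_{T_k}\QQ$ is a probability measure. By Markov's inequality and \eqref{eq:dom},
\[
\PP_k(T_k<1)\le\frac1k\int_0^1\E_\QQ\big[w_t|r(z_t)|^2;\ t<T_k\big]\,dt\le\frac Dk .
\]
Hence $\E_\QQ w\ge\PP_k(T_k=1)\ge1-D/k$ for every $k$. So $\E_\QQ w=1$, and $w_t$ is a martingale on $[0,1]$.

Define $\PP=w\QQ$. Both sides of \eqref{eq:dom} are now integrals against probability measures, so equality holds. Thus $(z_t,B_t)\sim\nu_t$ under $\PP$ for $0<t<1$, and $z_0,z_1\sim p$ by continuity. Girsanov's theorem shows that $W$ is a Brownian motion under $\PP$. Since $\sqrt\tau\,\dot Y_\lambda=(B_\lambda-\lambda F(z_\lambda))/\sqrt\tau$, this measure has all the properties listed in (iii).

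\paragraph{Step 5: conditioning on the observation.} Under $\PP$ we have $z_1\sim p$ and $B_1=F(z_1)$. For bounded measurable $f$ and $g$, it follows that
\[
\int g(y)\,\phi(y)\,\E_{\QQ_y}[wf(z_1)]\,dy=\int g(F(z))\,f(z)\,p(z)\,dz .
\]
So $y$ has the positive density $\varrho(y)=\phi(y)\E_{\QQ_y}w$, and uniqueness of conditional distributions gives (i). The conditional law of $\PP$ given $B_1=y$ is $\bar w\,\QQ_y$, so $\PP$ is the measure defined in (iii). Finally,
\[
\E_\PP\log w=\E_\PP\Big[\int_0^1r\cdot dW+\half\int_0^1|r|^2d\lambda\Big]=\half D .
\]
The chain rule for relative entropy splits the left side into $\KL(\varrho\|\phi)$ and the left side of \eqref{eq:main}. This proves (ii).\qed

\section{Curvature Bound: Proof of Theorem~\ref{th:curv}}\label{app:curv}

For a vector field $v$, write $\nabla^*v=v\cdot z-\dv v$, and apply $\nabla^*$ to a matrix column by column. Then $r=F-\nabla^*U$. Under the standard Gaussian measure, for $f$ and $v$ with square-integrable derivatives, we have
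\begin{equation}\label{eq:gauss}
\E[f\,\nabla^*v]=\E[\nabla f\cdot v],\qquad\E(\nabla^*v)^2\le\E|v|^2+\E|\nabla v|^2,\qquad{\rm Var}\,f\le\E|\nabla f|^2 .
\end{equation}
These are integration by parts, the $L^2$ bound for the divergence \citep[section 1.3]{Nualart}, and the Poincar\'e inequality. The first gives $\E[F\cdot\nabla^*U]=\E\tr(JU)=m$. Since $|J|^2=\tr G$ and $|U|^2=\tr G^{-1}$, expanding the square gives
\begin{equation}\label{eq:D1}
D\le|\E F|^2+\E\tr(G+G^{-1}-2I)+\E|\nabla U|^2 .
\end{equation}
This holds for any centring and scaling of $F$. With our choice, $\E F=0$.

\paragraph{The derivative of the gain.} The matrix $\Pi=UJ$ is an orthogonal projection, and $\Pi U=U$. For any partial derivative $\partial$,
\begin{equation}\label{eq:dU}
\partial U=-U(\partial J)U+(I-\Pi)(\partial J)^TG^{-1}.
\end{equation}
The columns of the two terms lie in orthogonal subspaces. The norms of the terms are at most $\|G^{-1}\|\,|(\partial J)\Pi|$ and $\|G^{-1}\|\,|(\partial J)(I-\Pi)|$. Hence $|\nabla U|\le\|G^{-1}\|\,|\nabla^2F|$. This proves the first inequality in \eqref{eq:curv}, whose last expectation is at most $c^2K^2$.

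\paragraph{The trace.} Let $s_1,\dots,s_m\ge c^{-1/2}$ be the singular values of $J$. Then
\[
\tr(G+G^{-1}-2I)=\sum_i(s_i-1)^2(1+1/s_i)^2\le4c\sum_i(s_i-1)^2 .
\]
Put $\bar J=\E J$. Since $\bar J\bar J^T\preceq\E G=I$, we have $\|\bar J\|\le1$, and so $\sum_is_i\ge\tr(J\bar J^T)$. Using $\E\sum_is_i^2=m$ and the Poincar\'e inequality,
\[
\E\sum_i(s_i-1)^2=2m-2\,\E\sum_is_i\le2\big(m-|\bar J|^2\big)=2\,\E|J-\bar J|^2\le2K^2 .
\]
The middle expression in \eqref{eq:curv} is therefore at most $(8c+c^2)K^2\le9c^2K^2$. The entropy and sample size bounds follow from theorem~\ref{th:main} and corollary~\ref{co:N}.

\paragraph{Higher moments.} We use the dimension-free inequalities
\[
\|f-\E f\|_{L^q}\le c_q\|\nabla f\|_{L^q},\qquad\qquad\|\nabla^*v\|_{L^q}\le c_q\big(|\E v|+\|\nabla v\|_{L^q}\big),
\]
from \citet{Pisier} and \citet[proposition 1.5.8]{Nualart}. They extend to vector-valued $f$ and matrix-valued $v$. To see this, contract the extra index with an independent standard Gaussian vector and use the equivalence of Gaussian moments. With $\bar U=\E U$, write
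\[
r=(F-\bar Jz)-\nabla^*(U-\bar U)+(\bar J-\bar U^T)z .
\]
The first term and its derivative have mean zero, so two uses of the first inequality bound its $L^q$ norm by a multiple of $K_q$. The second inequality bounds the second term by a multiple of $cK_q$. By integration by parts, both terms are orthogonal to linear functions. The third term thus has $L^2$ norm at most $\sqrt D\le3cK$. As it is Gaussian, its $L^q$ norm is at most a multiple of this. All the multiples depend only on $q$.\qed

\paragraph{Unknown moments.} Use the draw $x'$ as described after the theorem, and put $G'=G(x')$. Up to a rotation, $F$ is replaced by $G'^{-1/2}(F-F_{\rm ev}(x'))$, where $F_{\rm ev}$ is the even part of $F$, and $U$ is replaced by $UG'^{1/2}$. We average the three terms of \eqref{eq:D1} over $x'$. Since $F_{\rm ev}$ is also the even part of $F-\bar Jz$, the first term has mean at most $cK^2$. By independence and $\E G'=\E G=I$, the second has mean $2\,\E\tr(G+G^{-1}-2I)\le16cK^2$. The third has mean $\E|\nabla U|^2\le c^2K^2$. The total is at most $18c^2K^2$.

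\section{Numerical Integration: Proof of Theorem~\ref{th:num}}\label{app:num}

Here ``polynomial'' means bounded by an absolute power of $cM_0n/\delta$, which is at least $2$. There is a polynomial $M\ge1$ which bounds $\|U\|$, $|\nabla U|$, $|\nabla^2U|$ and $|\nabla r(z)|/(1+|z|)$. For $U$, this follows by differentiating \eqref{eq:dU} and using
\[
G^{-1}=U^TU,\qquad\qquad\partial\Pi=U(\partial J)(I-\Pi)+(I-\Pi)(\partial J)^TU^T .
\]
For $r=F-U^Tz+\dv U$, we also use $|J(z)|\le|\bar J|+M_0(|z|+\sqrt n)$ and $|\bar J|\le\sqrt m$.

Run the exact flow and the scheme with the same $(z_0,B)$. We need to compare them only under $\PP$, where the law of the exact flow is known.

\paragraph{The state.} Let $I_j=[\lambda_j,\lambda_{j+1}]$, write $U_k$ for the columns of $U$, and put
\[
\Delta_j=\int_{I_j}|\dot Y|\,d\lambda,\qquad\qquad\alpha_j=\int_{I_j}\Big|\sum_k\dot Y_k\nabla U_k(z_\lambda)\Big|\,d\lambda .
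\]
The integral of $(\lambda(1-\lambda))^{-1/2}$ is $\pi$ over $[0,1]$, and at most $\pi L^{-1/2}$ over each $I_j$. Theorem~\ref{th:main}(iii) and Minkowski's inequality therefore give
\[
\E_\PP\sum_j\Delta_j\le\pi\sqrt m,\qquad\E_\PP\sum_j\Delta_j^2\le\frac{\pi^2m}{\sqrt L},\qquad\E_\PP\sum_j\alpha_j\le\pi cK,\qquad\E_\PP|z_0|\le\sqrt n .
\]
Let $\Omega$ be the event that none of these four variables exceeds $1/\delta$ times its stated bound. Then $\PP(\Omega)\ge1-4\delta$.

Put $e_j=\hat z_j-z_{\lambda_j}$, so that $e_{j+1}=e_j+\int_{I_j}\{U(\hat z_j)-U(z_\lambda)\}\dot Y\,d\lambda$. For $\lambda\in I_j$, the points $\hat z_j$ and $z_\lambda+e_j$ are at most $M\Delta_j$ apart. Replacing the former by the latter and expanding about $z_\lambda$ gives
\[
|e_{j+1}|\le\big(1+\alpha_j+M\Delta_j|e_j|\big)|e_j|+M^2\Delta_j^2 .
\]
Let $e_*=M^2\exp\{1+\sum_j\alpha_j\}\sum_j\Delta_j^2$. If $Me_*\sum_j\Delta_j\le1$, then induction gives $|e_j|\le e_*$ for all $j$. On $\Omega$,
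\[
e_*\le3\pi^2M^2m\,\delta^{-1}L^{-1/2}e^{\pi cK/\delta}.
\]
By the choice of $C$, both $e_*$ and $\max_j\Delta_j$ can thus be made smaller than any prescribed inverse polynomial. Also, $|z_\lambda|\le|z_0|+M\sum_j\Delta_j$ is polynomial on $\Omega$. For a sufficiently large absolute $C$, we conclude that on $\Omega$,
\begin{equation}\label{eq:close}
|\hat z_L-z_1|\le\delta,\qquad\qquad|r(\hat z_j)-r(z_\lambda)|\le\delta^2\quad\text{for all }j\text{ and }\lambda\in I_j .
\end{equation}

\paragraph{The weight.} The process $g_\lambda=r(\hat z_j)-r(z_\lambda)$, $\lambda\in I_j$, is adapted, and
\[
\log(\hat w/w)=\int_0^1g\cdot dW-\half\int_0^1|g|^2d\lambda .
\]
Stop the stochastic integral when its quadratic variation exceeds $\delta^4$. Chebyshev's inequality and \eqref{eq:close} show that $\log(\hat w/w)\ge-2\delta$ with $\PP$-probability at least $1-5\delta$. Hence $\E_\PP(1-\hat w/w)_+\le7\delta$.

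Under $\QQ$, each factor of $\hat w$ has conditional mean one, so $\E_\QQ\hat w=1=\E_\QQ w$. It follows that
\[
\E_\QQ|\hat w-w|=2\,\E_\QQ(w-\hat w)_+=2\,\E_\PP(1-\hat w/w)_+\le14\delta .
\]
For every $1$-Lipschitz $f$ with $|f|\le1$,
\[
|\hat wf(\hat z_L)-wf(z_1)|\le\xi:=|\hat w-w|+w\min\{2,|\hat z_L-z_1|\},
\]
and $\E_\QQ\xi\le14\delta+9\delta$. Discretisation therefore adds at most $\phi(y)\E_{\QQ_y}[\xi]/\varrho(y)$ to \eqref{eq:trunc}. The average of this over $y\sim\varrho$ is $\E_\QQ\xi\le23\delta$. After normalising the weights, $\Err_{\rm Lip}\le2(7\delta+23\delta)=60\delta$.\qed

\section{Lower Bound: Proof of Theorem~\ref{th:lower}}\label{app:lower}

In this appendix, $y$ denotes the unstandardised observation and $\varrho$ its density.

\paragraph{The model.} Fix a small rational $\eta>0$ with $(k+1)\eta<\half$. Let $\chi:\R\to[-1,1]$ be a $C^3$ piecewise polynomial with rational coefficients which equals $\sign t$ for $|t|\ge\eta$. Extend $g=g_d$ multilinearly to $[-1,1]^d$, and set
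\[
\psi(x)=g\big(\chi(x_1),\dots,\chi(x_d)\big),\qquad\qquad R=\eta I .
\]
Each $\psi_i$ takes values in $[-1,1]$ and depends on at most $k$ coordinates. Its derivatives up to order three are bounded independently of $d$. Each row and column of $H$ has at most $k$ nonzero entries, so $\|H\|$ is bounded independently of $d$. Since $S\succeq\eta I$, condition \eqref{eq:c} holds with a constant $c$, and $K^2\le M_0^2\le Cd$.

Put $u(x)=g(\sign x)$. Let $\mathcal G$ be the set of $x$ with at most $\eta d$ coordinates in $(-\eta,\eta)$. Its prior probability tends to one, since each coordinate lies in this interval with probability less than $0.8\eta$. For $x\in\mathcal G$, the vectors $\psi(x)$ and $u(x)$ differ in at most $k\eta d$ places.

\paragraph{The inversion procedure.} Suppose that a sampler satisfies \eqref{eq:task}. Given a challenge $u=g(s)$, draw $y$ from the density
\[
n_u(y)=\prod_i\big\{(1-\eta)\,\Nor(y_i|u_i,\eta)+\eta\,\Nor(y_i|0,1)\big\}.
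\]
Run the sampler to obtain $\hat x$. Flip each entry of $\sign\hat x$ independently with probability $\eta$, and output the resulting string $s'$.

For $|t|\le1$ we have $\Nor(\cdot|t,\eta)\le e\,\eta^{-1/2}\Nor(\cdot|0,1)$. So for $x\in\mathcal G$,
\[
\Nor(y|\psi(x),\eta I)\le e^{\epsilon_1d}\,n_{u(x)}(y),\qquad\qquad\epsilon_1=-\log(1-\eta)+k\eta\log(e\eta^{-3/2}).
\]
Let $q_y(u)=\pi_y\{x\in\mathcal G:u(x)=u\}$. Integrating over $x$ gives
\[
\varrho(y)\,q_y(u)\le e^{\epsilon_1d}\,\Pr(g(s)=u)\,n_u(y).
\]
Multiply by $\Pr(g(s')=u\mid y)$, sum over $u$ and integrate over $y$. This shows that the procedure succeeds with probability at least
\begin{equation}\label{eq:succ}
e^{-\epsilon_1d}\int\varrho(y)\,\E\big[q_y(g(s'))\mid y\big]\,dy .
\end{equation}

\paragraph{The success probability.} Under the model, the noise reverses the sign of a coordinate $\psi_i(x)=\pm1$ with probability at most $\eta/2$. So with probability tending to one, $x\in\mathcal G$ and $u(x)$ differs from $\sign y$ in at most $(k+1)\eta d$ places. For each $y$ there are at most $e^{\epsilon_2d}$ such strings, where $\epsilon_2$ is the binary entropy of $(k+1)\eta$ in nats. Those with $q_y(u)<e^{-2\epsilon_2d}$ have total $q_y$-mass at most $e^{-\epsilon_2d}$. Hence the sets
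\[
\mathcal A_y=\big\{x\in\mathcal G:\ q_y(u(x))\ge e^{-2\epsilon_2d}\big\}
\]
satisfy $\int\varrho(y)\pi_y(\mathcal A_y)\,dy\to1$.

Apply \eqref{eq:task} to $f(x)=(1-{\rm dist}(x,\mathcal A_y))_+$. For large $d$ and $y\sim\varrho$, with probability at least $\frac13$ there is an $x^*\in\mathcal A_y$ with $|\hat x-x^*|<1$. The signs of $\hat x$ and $x^*$ then differ in at most $\eta d+\eta^{-2}\le2\eta d$ places. The random flips produce $\sign x^*$ with probability at least $e^{-\epsilon_3d}$, where $\epsilon_3=-2\eta\log\eta-\log(1-\eta)$. Thus \eqref{eq:succ} is at least
\[
\tfrac13\exp\{-(\epsilon_1+2\epsilon_2+\epsilon_3)d\}.
\]

Each $\epsilon_i$ tends to zero with $\eta$, so we may fix $\eta$ to make this exceed $2^{-\alpha d/2}$ for large $d$. Suppose that the sampler runs in time at most $e^{\beta d}$. It reads at most that many digits of $y$. These can be generated to total variation error $2^{-\alpha d}$ in time polynomial in $d$ and $e^{\beta d}$. The whole procedure is then a circuit of size polynomial in $d$ and $e^{\beta d}$, with success probability at least $2^{-\alpha d}$. For small enough $\beta$, this contradicts assumption~\ref{as:owf}.\qed

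\section{Filtering Error: Proof of Theorem~\ref{th:filter}}\label{app:filter}

Let $\pi_t$ be the posterior of $x_{0:t}$ given $\tilde y_{1:t}$, and $\hat\pi_t$ its weighted particle approximation. The ancestors at time $t$ do not depend on $\tilde y_t$. So theorem~\ref{th:main}(i), Fubini's theorem and induction give, for almost all data,
\begin{equation}\label{eq:unb}
\E\big[\hat Z_t\hat\pi_t\mid\tilde y_{1:T}\big]=Z_t\pi_t .
\end{equation}
Put $f_t=\E[f\mid x_{0:t},\tilde y_{1:T}]$, so that $|f_t|\le1$, and define
\[
X_t=Z_T^{-1}\hat Z_t\,\hat\pi_t\big(p(\tilde y_{t+1:T}|x_t)f_t\big).
\]
Then $X_0=\pi_T(f)$ and $X_T=(\hat Z_T/Z_T)\hat\pi_T(f)$. With $\ell=\hat Z_{t-1}/Z_{t-1}$ and $\xi=\Gamma_t\bar w$, we have
\[
X_t=\frac1N\sum_i\ell\,\xi^if_t^i .
\]
Let $\mathcal F$ be generated by the data and the particles up to time $t-1$. Given $\mathcal F$, the summands are independent and identically distributed with mean $X_{t-1}$. Truncating as in \eqref{eq:trunc} gives, for any $\kappa>0$,
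\[
\E|X_t-X_{t-1}|\le2\,\E[\ell\xi;\ \xi>\kappa]+\sqrt{\kappa/N}\;\E\Big[\ell\sqrt{\E(\xi\mid\mathcal F)}\Big].
\]
By \eqref{eq:unb}, $\E\ell=\E[\ell\xi]=1$. The last expectation is therefore at most one, by the Cauchy--Schwarz inequality.

Again by \eqref{eq:unb}, weighting by $\ell\xi$ gives the data and the particle's path their joint law under the model. It also gives the flow at time $t$, conditionally on its ancestor, the law $\PP$ of theorem~\ref{th:main}. Under this weighted law, $\E|r(z_\lambda)|^q\le(C_qc\bar K_q)^q$ by theorem~\ref{th:curv}. Put $a=C_q^2c^2\bar K_q^2\epsilon^{-2/q}$. The argument for \eqref{eq:tail} shows that $\bar w>\epsilon^{-2}e^a$ with probability at most $3\epsilon$.

Take $\kappa=\epsilon^{-2}e^{a+b}$. Then $\E[\ell\xi;\ \xi>\kappa]\le4\epsilon$ and $\sqrt{\kappa/N}\le\epsilon$, so $\E|X_t-X_{t-1}|\le9\epsilon$. Summing over $t$ gives $\E|X_T-X_0|\le9\delta$. The case $f=1$ is the bound on $\hat Z_T$. The other bound follows from
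\[
|\hat\pi_T(f)-\pi_T(f)|\le|\hat Z_T/Z_T-1|+|X_T-X_0| .\qquad\qed
\]

\begin{thebibliography}{}

\bibitem[Agapiou et al.(2017)]{Agapiou}
Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A.~M. (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 32:405--431.

\bibitem[Au et al.(2023)]{Au}
Au, K.~X., Graham, M.~M., and Thiery, A.~H. (2023). Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime. \emph{Journal of the Royal Statistical Society, Series B}, 85:757--782.

\bibitem[Bardsley et al.(2020)]{Bardsley}
Bardsley, J.~M., Cui, T., Marzouk, Y.~M., and Wang, Z. (2020). Scalable optimization-based sampling on function space. \emph{SIAM Journal on Scientific Computing}, 42:A1317--A1347.

\bibitem[Bunch and Godsill(2014)]{Bunch}
Bunch, P. and Godsill, S. (2014). Approximations of the optimal importance density using Gaussian particle flow importance sampling. arXiv:1406.3183.

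\bibitem[Chatterjee and Diaconis(2018)]{Chatterjee}
Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28:1099--1135.

\bibitem[Daum and Huang(2008)]{Daum}
Daum, F. and Huang, J. (2008). Particle flow for nonlinear filters with log-homotopy. In \emph{Proceedings of SPIE}, volume 6969.

\bibitem[Delyon and Hu(2006)]{Delyon}
Delyon, B. and Hu, Y. (2006). Simulation of conditioned diffusion and application to parameter estimation. \emph{Stochastic Processes and their Applications}, 116:1660--1675.

\bibitem[Doucet et al.(2000)]{Doucet}
Doucet, A., Godsill, S., and Andrieu, C. (2000). On sequential Monte Carlo sampling methods for Bayesian filtering. \emph{Statistics and Computing}, 10:197--208.

\bibitem[Eldan et al.(2020)]{Eldan}
Eldan, R., Lehec, J., and Shenfeld, Y. (2020). Stability of the logarithmic Sobolev inequality via the F\"ollmer process. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56:2253--2269.

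\bibitem[Goldreich(2000)]{Goldreich}
Goldreich, O. (2000). Candidate one-way functions based on expander graphs. \emph{Electronic Colloquium on Computational Complexity}, TR00-090.

\bibitem[Gonz\'alez et al.(2026)]{Gonzalez}
Gonz\'alez, F., Elvira, V., and M\'iguez, J. (2026). Importance sampling for Bayesian inference: polynomial dimension-dependent error bounds. arXiv:2604.02094.

\bibitem[Gross(1975)]{Gross}
Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97:1061--1083.

\bibitem[Guo et al.(2025)]{Guo}
Guo, W., Tao, M., and Chen, Y. (2025). Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575.

\bibitem[Gupta et al.(2024)]{Gupta}
Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. In \emph{International Conference on Machine Learning}.

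\bibitem[Heng et al.(2021)]{Heng}
Heng, J., Doucet, A., and Pokern, Y. (2021). Gibbs flow for approximate transport with applications to Bayesian computation. \emph{Journal of the Royal Statistical Society, Series B}, 83:156--187.

\bibitem[Legoll and Leli\`evre(2010)]{Legoll}
Legoll, F. and Leli\`evre, T. (2010). Effective dynamics using conditional expectations. \emph{Nonlinearity}, 23:2131--2163.

\bibitem[Lehec(2013)]{Lehec}
Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49:885--899.

\bibitem[Leli\`evre et al.(2010)]{Lelievre}
Leli\`evre, T., Rousset, M., and Stoltz, G. (2010). \emph{Free Energy Computations: A Mathematical Perspective}. Imperial College Press.

\bibitem[Li and Coates(2017)]{Li}
Li, Y. and Coates, M. (2017). Particle filtering with invertible particle flow. \emph{IEEE Transactions on Signal Processing}, 65:4102--4116.

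\bibitem[Nualart(2006)]{Nualart}
Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}. Springer, second edition.

\bibitem[Pisier(1986)]{Pisier}
Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer.

\bibitem[Reich(2011)]{Reich}
Reich, S. (2011). A dynamical systems framework for intermittent data assimilation. \emph{BIT Numerical Mathematics}, 51:235--249.

\bibitem[Schillings et al.(2020)]{Schillings}
Schillings, C., Sprungk, B., and Wacker, P. (2020). On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. \emph{Numerische Mathematik}, 145:915--971.

\bibitem[Snyder et al.(2015)]{Snyder}
Snyder, C., Bengtsson, T., and Morzfeld, M. (2015). Performance bounds for particle filters using the optimal proposal. \emph{Monthly Weather Review}, 143:4750--4761.

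\bibitem[Vaikuntanathan and Jarzynski(2008)]{Vaik}
Vaikuntanathan, S. and Jarzynski, C. (2008). Escorted free energy simulations: improving convergence by reducing dissipation. \emph{Physical Review Letters}, 100:190601.

\bibitem[Vence-Nogueira(2026)]{Vence}
Vence-Nogueira, R. (2026). The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381.

\bibitem[Zhumekenov et al.(2026)]{Zhumekenov}
Zhumekenov, A., Beskos, A., Crisan, D., Jasra, A., and Kantas, N. (2026). Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411.

\end{thebibliography}

\end{document}
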